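# UNBIASED SEQUENCE CREDIT WITH LINEAR VARIANCE IN LONG-PROMPT ON-POLICY DISTILLATION OF SMOOTH TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy distillation (OPD) currently chooses between a biased token-local update and unbiased sequence updates whose variance can grow as $T^3$ in the response length $T$. We remove this tradeoff for smooth transformers with global softmax attention, in two regimes. Our estimator, *mask credit*, differentiates both networks with respect to the attention weight of each generated token. It is exactly unbiased for the sequence reverse-KL gradient and uses two rollouts, a constant number of network passes, and no critic. For every fixed teacher and student, its variance is $O(T)$ when the response is at most a constant multiple of the prompt length. For arbitrary prompts, the variance is $O(T\log^2T)$ if the student's long-range self-influence is below an explicit threshold. Teacher derivatives are necessary. On a uniformly regular long-prompt family, every algorithm that reads the teacher's probabilities on $n$ sequences, where $4n$ divides $T$, has mean squared error $\Omega(T^2/n)$. Our constants depend on the weights and can be very large, so the results concern horizon exponents.

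## 1 INTRODUCTION

In on-policy distillation, a student generates a response and a frozen teacher scores every token (Agarwal et al., 2024; Gu et al., 2024). A token affects the reverse KL through its own log-ratio and through the contexts it creates. Token-local training ignores the second effect. Full-return and reward-to-go (RTG) include it by multiplying the token's score with all later feedback.

Anonymous (2026) proves that both sequence rules have worst-case variance $\Theta(T^3)$, even after optimal time-only controls. On language models, that work measures nearly linear variance for token-local and exponents near $2.5$ for the sequence rules. Token-local also trains much better in its experiments, although it follows a different gradient. We ask whether the exact sequence gradient can be estimated with linear variance.

Our starting point is that an OPD teacher is a network that we can differentiate. In a transformer, a token acts on the future in two ways. It strongly affects the next prediction, but this effect is forgotten geometrically. It also enters the attention cache, where its effect is small at each position but lasts for the whole response. Discounting loses this second effect, and RTG recovers it from a long, noisy sum. The cache effect is nonlinear in the token's embedding, but it is almost linear in the token's *attention weight*. One reverse sweep therefore approximates it for all tokens. We then remove the approximation bias by masking a single random block of tokens.

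**Contributions.**

- **Exact sequence credit with linear variance.** Mask credit is unbiased for every regular transformer pair (Definition 1, Theorem 3). Its variance is $O(T)$ for prompts of length $\Omega(T)$, and $O(T\log^2T)$ for all prompts under weak student self-influence (Theorem 4). The student need not be close to the teacher.
- **Optimization without a horizon penalty.** For long prompts and uniformly regular students, $K$ steps with a horizon-independent step size bring the average squared gradient of the per-token KL to $O(1/K+1/T)$ (Theorem 5).
- **Limits of existing rules.** On one fixed long-prompt pair, every deterministic credit matrix with any scalar prefix control has mean squared error $\Omega(T^2)$ (Theorem 6). On a uniformly regular family, algorithms that only query teacher probabilities need $\Omega(T)$ sequences to match mask credit (Theorem 7).

## 2 BACKGROUND AND MOTIVATION

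**Credit rules and their variance.** Fu et al. (2026) identify the targets of the local and sequence rules and bound their variances by $O(T^2)$ and $O(T^4)$. Anonymous (2026) obtains the sharp worst-case powers two and three, and gives conditions under which a control makes RTG quadratic. That work also shows that token-local has variance of order $T$ already for independent tokens. Discounted credit lowers variance but changes the target (Liu et al., 2026). Action-dependent and trajectory-wise controls preserve the target, but require value information to be supplied or learned (Cheng et al., 2019; Zhao et al., 2026).

**Credit from the computation.** Recent methods derive token credit from counterfactual masking (Khandoga et al., 2026), reward-model input gradients (Hu et al., 2026), or the architecture (Shi et al., 2026). The closest estimator we know concerns particles with discrete events and a shared field (arXiv:2612.40844). It separates a particle's own event from its effect through the field and propagates that effect in reverse mode. Our main term has the same structure. That estimator is biased at finite particle number.

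**Borrowed tools.** Comparing an outcome with and without one action is the idea of difference rewards (Wolpert & Tumer, 2001). Corrected pathwise estimators appear in Wolf & Anderson (2014) and Gu et al. (2016). We use retrospective regeneration (Nummelin, 1978; Mykland et al., 1995) and a martingale concentration argument in the style of Kontorovich & Ramanan (2008). Hahn (2020) showed that one token has vanishing influence under soft attention, and Lemma 2 is a causal, second-order version of that fact. Blumer et al. (2026) show, for a simplified transformer class, that generation converges above a temperature threshold and can otherwise fail to converge.

**The remaining question.** To our knowledge, no earlier estimator of the sequence gradient for transformers is proved to be unbiased, to have linear variance, and to cost a constant number of passes. The obstacle is that a token changes the distribution of every later token, and those changes propagate in turn.

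## 3 SETTING

Fix a finite vocabulary $\mathcal Y$ and a prompt of length $n_0\ge1$, and put $n_t=n_0+t$. The student $\pi_\theta$ generates $Y_1,\dots,Y_T$, with filtration $(\mathcal F_t)$. The teacher is $q$. Write

$$\pi_t=\pi_\theta(Y_t\mid Y_{<t}),\qquad r_t=\log\frac{\pi_t}{q(Y_t\mid Y_{<t})},\qquad s_t=\nabla_\theta\log\pi_t,\qquad F=\sum_t r_t .$$

The objective is the sequence reverse KL $J(\theta)=\mathbb EF$, whose gradient is $\nabla J=\mathbb E[F\sum_ts_t]$. For a random vector, $\mathrm{Var}(G)=\mathbb E\|G-\mathbb EG\|^2$.

Prompt positions have indices $k\le0$. A *mask* is a vector $\omega\in[0,1]^T$. Set $\omega_{mk}=\omega_m$ if $1\le m<k$, and $\omega_{mk}=1$ otherwise. Thus a position always sees itself and all earlier prompt positions.

**Definition 1** (Regular transformer)**.** The state $h_k$ starts as an embedding of the token and position $k$. In each layer, each head computes

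$$o_k=\frac{\sum_{m\le k}\omega_{mk}\,e^{\alpha_{mk}(h_m,h_k)}\,V_m(h_m)}{\sum_{m\le k}\omega_{mk}\,e^{\alpha_{mk}(h_m,h_k)}},\tag{1}$$

and $h_k$ is replaced by a function of $h_k$ and the head outputs at $k$. The logits of $Y_{k+1}$ are functions of the final $h_k$. The network is *$B$-regular* if all these maps are twice continuously differentiable in their state arguments and in $\theta$, with values and first two derivatives bounded by $B$. The bounds must hold at all positions and at all arguments produced by some token sequence and mask.

The ordinary network has $\omega=\mathbf 1$, and rollouts are always sampled from it. Consider any fixed network with global softmax attention, smooth activations, normalization with a positive stabilizer, and rotary or bounded absolute position encodings. Its states lie in a compact set, because (1) is a convex combination. It is therefore regular, with $B$ independent of $n_0$ and $T$. Sliding windows, unbounded positional biases, ReLU, and hard routing are not covered.

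Bounded logits give constants $\nu,\varepsilon>0$ such that

$$\varepsilon\le\frac{\nu}{\pi_\theta(y_u\mid y_{<u};\omega)}\le\frac12\quad\text{for all }u,y,\omega.\tag{2}$$

One choice is $\nu=e^{-2B}/(2|\mathcal Y|)$ and $\varepsilon=e^{-4B}/2$.

Call a mask *admissible* if it equals one outside some interval $[t,t+\ell)$ with $\ell\le n_t$. Write $\partial_j=\partial/\partial\omega_j$ and

$$I_{ju}=n_j^{-1/4}\,n_u^{-3/4}\,\mathbf 1\{j<u\}.$$

**Lemma 2** (Influence of one token)**.** *Let $\varphi_u$ be the log-probability of $y_u$ given $y_{<u}$ under a masked regular transformer. If $\omega_j=0$, then $\varphi_u$ does not depend on $y_j$ for $u\notin\{j,j+1\}$. For admissible masks and $i\le j$,*

$$\|\nabla_\theta\varphi_u\|+\|\nabla_\theta^2\varphi_u\|\le C,\qquad |\partial_j\varphi_u|+\|\nabla_\theta\partial_j\varphi_u\|\le CI_{ju},\qquad|\partial_i\partial_j\varphi_u|\le \frac{CI_{iu}}{n_j}.$$

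*The constant depends only on $B$, the depth, and the number of heads.*

Let $\kappa\ge0$ be a constant for which the *student* satisfies $|\partial_j\varphi_u|\le\kappa I_{ju}$ at all admissible masks. We call $\kappa$ its self-influence. Define

$$\lambda=\frac13+\frac{2\kappa}{\varepsilon},\qquad D_t=\Big(\frac{n_T}{n_t}\Big)^{\lambda},\qquad Z=\Big(\frac{n_T}{n_0}\Big)^{(\lambda-1)_+},\qquad H=\sum_{t=1}^T\frac1{n_t}\le\log\Big(1+\frac T{n_0}\Big).$$

From now on both networks are $B$-regular, and constants $C$ may also depend on $\varepsilon$ and $\kappa$. They never depend on $T$, the prompt, or the parameter dimension.

## 4 SEQUENCE CREDIT WITH LINEAR VARIANCE

### 4.1 The mask credit estimator

Let $\pi_u(\omega)$ and $r_u(\omega)$ be evaluated on the sampled tokens with the mask applied to both networks. With $\omega_0=1$, define

$$F(\omega)=\sum_u\omega_{u-1}r_u(\omega),\qquad c_t=\partial_tF(\mathbf 1),\qquad\sigma_{tu}=\partial_t\log\pi_u(\mathbf 1),\qquad\rho_t=1-\frac{\nu}{\pi_t}.$$

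**Main term.** For $t=T,\dots,1$, with terms of index $T+1$ omitted, compute

$$a_t=c_t+\rho_{t+1}a_{t+1}+\sum_{u>t}\sigma_{tu}w_u,\qquad w_t=r_t+a_t,\qquad\text{and set}\quad G=\sum_tw_ts_t.\tag{3}$$

The term $c_t$ measures the token's direct effect on later feedback. The term with $\rho_{t+1}$ carries short-range credit. The sum carries credit through the later tokens whose probabilities this token changed.

**Correction.**

1. Let $\bar F$ be the total feedback of an independent rollout. Independently draw a position $\iota$, with $\Pr(\iota=t)=p_t=1/(Hn_t)$.
2. Given $Y$ and $\iota=t$, draw a cut $\tau\in\{t+1,\dots,T+1\}$ with
$$\Pr(\tau>j\mid Y)=\Pi_{tj}:=\prod_{i=t+1}^j\rho_i\qquad(t\le j\le T).$$
Put $\ell=\tau-t$. Let the mask $\omega^x$ equal $x$ on $[t,\tau)$ and one elsewhere.
3. Define
$$f(x)=F(\omega^x)-r_t-\bar F,\qquad\Lambda(x)=\prod_{t<u<\tau}\frac{\pi_u(\omega^x)-\nu}{\pi_u-\nu}\prod_{u>\tau}\frac{\pi_u(\omega^x)}{\pi_u},\qquad\Phi=f\Lambda,$$
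$$\Xi_t=\Phi(1)-\Phi'(1)-\mathbf 1\{\ell\le\sqrt{n_t}\}\,\Phi(0).\tag{4}$$

The *mask credit estimator* $\hat g$ is the output of (3) when $\Xi_\iota/p_\iota$ is added to $w_\iota$ during the sweep. The coefficients $c_t$ are left unchanged.

**Cost.** The quantities $\bar F$, $(c_t)$, and $\Xi_\iota$ take a constant number of forward and backward passes. To evaluate (3), backpropagate through the student's decoding graph from the last position to the first, seeding $\log\pi_u$ with $w_u$. The mask $\omega_t$ is used only after position $t$. Its accumulated derivative therefore equals $\sum_{u>t}\sigma_{tu}w_u$ by the time $w_t$ is needed. The final parameter derivative is the estimator. This sweep has the arithmetic cost of one backward pass, but it is sequential in position, as generation is.

### 4.2 Guarantees

**Theorem 3** (Exact mean)**.** *For every regular pair, prompt, and horizon, $\mathbb E\hat g=\nabla J$.*

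**Theorem 4** (Linear variance)**.** *For every regular pair, prompt, and horizon,*

$$\mathrm{Var}(\hat g)\le C(1+H)^2Z^2\sum_{t=1}^TD_t^2.\tag{5}$$

*In particular:*

*(a) If $T\le\chi n_0$, then $\mathrm{Var}(\hat g)\le C_\chi T$, where $C_\chi$ also depends on $\chi$.*

*(b) If $\kappa<\varepsilon/12$, then $\mathrm{Var}(\hat g)\le CT(1+\log(1+T/n_0))^2$ for every prompt.*

Part (a) places no smallness condition on either network. Part (b) restricts only the student. It holds for every regular student above some temperature, because dividing the logits by $\vartheta$ gives $\kappa=O(1/\vartheta)$ and allows $\varepsilon\to1/2$.

For the per-token objective $J/T$, part (a) gives variance $O(1/T)$. Longer responses then make the estimate more accurate, whereas the corresponding RTG variance can grow like $T$.

**Theorem 5** (Horizon-independent step size)**.** *Suppose the student is regular with the same $B,\nu,\varepsilon,\kappa$ at every $\theta\in\mathbb R^d$, and that the condition of Theorem 4(a) or 4(b) holds. There are $\eta>0$ and $C$, independent of $T$ and $n_0$, such that the iterates $\theta_{k+1}=\theta_k-\eta\,\hat g(\theta_k)/T$ satisfy*

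$$\frac1K\sum_{k=0}^{K-1}\mathbb E\Big\|\frac{\nabla J(\theta_k)}{T}\Big\|^2\le C\Big(\frac1K+\frac{(1+H)^2}{T}\Big).$$

Uniform regularity holds, for example, when each weight is a fixed multiple of $\tanh$ of a coordinate of $\theta$. In case (a), two rollouts per step give the $O(1/K)$ guarantee of exact gradient descent for all $K\le T$.

## 5 LIMITS OF CREDIT WITHOUT TEACHER DERIVATIVES

Regularity alone does not repair the existing rules. Following Anonymous (2026), consider

$$G_{A,b}=\sum_t\Big(\sum_uA_{tu}r_u-b_t\Big)s_t,$$

where $A$ is a deterministic matrix and each $b_t$ is an $\mathcal F_{t-1}$-measurable scalar. This class contains token-local, full-return, RTG, and all discounts and windows, with any scalar prefix control.

**Theorem 6** (Credit matrices and prefix controls)**.** *There is one fixed regular pair, with four tokens, two student parameters, one teacher attention head, and $\kappa=0$, for which the following holds. For all $T\ge2$, $n_0\le T$, $A$, and $b$,*

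$$\mathbb E\|G_{A,b}-\nabla J\|^2\ge\frac{(T-1)^2}{400(1+H)}.$$

*On this pair, uncontrolled full-return and RTG have variance $\Omega(T^3)$.*

For $n_0=T$, mask credit thus improves on RTG by a factor of order $T^2$ on this pair. It improves on every rule in the class by a factor of order $T$.

A *teacher query* submits any response $y$ and returns the full distributions $q(\cdot\mid y_{<u})$ for all $u$. An algorithm may know the student completely, choose queries adaptively, and use unlimited computation. This covers branching rollouts, coupled rollouts, and critics learned from teacher feedback.

**Theorem 7** (Teacher derivatives are necessary)**.** *Let $n_0=T$ and let $4n$ divide $T$. There are a student and a family of teachers, all regular with absolute constants, such that every randomized algorithm making at most $n$ teacher queries has, for some teacher in the family,*

$$\mathbb E\|\tilde g-\nabla J\|^2\ge\frac{T^2}{2048\,\pi^2\,n},$$

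*where $\tilde g$ is its output. Mask credit has mean squared error at most $CT$ on the whole family, with $C$ absolute.*

The family uses bounded position embeddings that depend on $T$ and $n$.

## 6 CONCLUSION

For regular transformers with long prompts, exact sequence credit is available at the variance order that token-local has on independent tokens. It takes a constant number of passes if the teacher can be differentiated, and can take order $T$ queries otherwise.

Three limitations remain. For short prompts and strongly self-influencing students, the estimator is unbiased but (5) need not improve on RTG. Our constants grow at least exponentially with the logit bounds, so sharp attention may delay the linear regime beyond practical lengths. Finally, we report no experiments.

## REFERENCES

Agarwal, R., et al. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*, 2024.

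Anonymous. Sharp horizon scaling of gradient variance in on-policy distillation. Submitted to ICLR 2027, 2026.

arXiv:2612.40844. Reverse-mode gradients of particle simulations with discrete random events and a shared field: Beam-beam collisions and an agent-based epidemic.

Blumer, K., Juan, D.-C., Kleinberg, J., Kumar, R., Rashtchian, C., and Tomkins, A. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.

Burkholder, D. L. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

Cheng, C.-A., Yan, X., and Boots, B. Trajectory-wise control variates for variance reduction in policy gradient methods. *CoRL*, 2019.

Fu, Y., et al. Revisiting on-policy distillation: Empirical failure modes and simple fixes. arXiv:2603.25562, 2026.

Gill, R. D., and Levit, B. Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Gu, S., Levine, S., Sutskever, I., and Mnih, A. MuProp: Unbiased backpropagation for stochastic neural networks. *ICLR*, 2016.

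Gu, Y., Dong, L., Wei, F., and Huang, M. MiniLLM: Knowledge distillation of large language models. *ICLR*, 2024.

Hahn, M. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.

Hu, Y., et al. Direction-aware token credit assignment with reward-model gradients. arXiv:2610.32772, 2026.

Khandoga, M., Yuan, R., and Sankarapu, V. K. Beyond uniform credit: Causal credit assignment for policy optimization. arXiv:2602.09331, 2026.

Kontorovich, L., and Ramanan, K. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 2008.

Liu, S., et al. Beyond token-local imitation: Reward-compatible temporal credit assignment for on-policy distillation. arXiv:2609.16937, 2026.

Mykland, P., Tierney, L., and Yu, B. Regeneration in Markov chain samplers. *JASA*, 1995.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

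Shi, Q., Kang, Z., and Zhu, C. Let credit follow computation: Architecture-aware credit transport for large language model reinforcement learning. arXiv:2608.21501, 2026.

Wolf, E. S., and Anderson, D. F. Hybrid pathwise sensitivity methods for discrete stochastic models of chemical reaction systems. arXiv:1408.3655, 2014.

Wolpert, D. H., and Tumer, K. Optimal payoff functions for members of collectives. *Advances in Complex Systems*, 2001.

Zhao, Z., Zhang, S., and Wang, K. Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766, 2026.

## A PROOF ARCHITECTURE

Appendix B proves the influence bounds. Appendix C shows that the correction has mean $\nabla J-\mathbb EG$. Appendix D shows that $G$ has bounded differences and that the correction is a small Taylor remainder. Appendices E and F prove the optimization and lower bounds.

We use the following facts throughout. On $j<u$, the quantity $I_{ju}$ decreases in both indices. For $j<u$, and for $i<j$ where $i$ appears,

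$$\frac1{n_u}\le I_{ju}\le\frac1{n_j},\qquad I_{ij}I_{ju}=\frac{I_{iu}}{n_j}.\tag{6}$$

Comparison with integrals gives

$$\sum_jI_{ju}\le\frac43,\qquad\frac1{n_u}\sum_{m\le u}I_{jm}\le4I_{ju},\qquad\sum_uI_{ju}^2\le\frac2{n_j},\tag{7}$$

$$\sum_uI_{ju}D_u\le\frac{D_j}{\lambda-1/4},\qquad\sum_uI_{ju}D_u\log\frac{n_u}{n_j}\le CD_j.\tag{8}$$

The last bound uses $\log x\le24x^{1/24}$ and $\lambda-1/4\ge1/12$. The sequence $D_t\ge1$ is decreasing, and $\kappa/(\lambda-1/4)\le\varepsilon/2$. Bounded logits give $|r_u(\omega)|\le4B$. Put $W=\sum_tD_t^2$.

For scalar martingale differences $d_u$, Burkholder's inequality (Burkholder, 1973) and Minkowski's inequality give

$$\Big\|\sum_ud_u\Big\|_{L_4}^2\le C\sum_u\|d_u\|_{L_4}^2.\tag{9}$$

## B INFLUENCE BOUNDS

*Proof of Lemma 2.* If $\omega_j=0$, no position other than $j$ reads position $j$. By induction over layers, $h_k$ does not depend on $y_j$ for $k\ne j$. Since $\varphi_u$ is a function of $h_{u-1}$ and $y_u$, the first claim follows.

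Next we show by induction over layers that $h_k$ obeys the three stated bounds, with $k$ in place of $u$. Embeddings do not depend on $\omega$, so they satisfy the bounds. Derivatives $\partial_j$ with $j\ge k$ vanish, so take $i\le j<k$.

The bounds survive any map of states at position $k$ that has two bounded derivatives. This follows from the chain rule and $I_{ik}I_{jk}\le I_{ik}/n_j$.

After division by $n_k$, the numerator and denominator of (1) each have the form

$$U=\frac1{n_k}\sum_{m\le k}\omega_{mk}\psi_m,$$

where $\psi_m$ is a bounded function of $(h_m,h_k,\theta)$ with two bounded derivatives. The pure $\theta$-derivatives of $U$ are bounded. The induction hypothesis and $I_{jm}+I_{jk}\le2/n_j$ give

$$\|\partial_j\psi_m\|+\|\nabla_\theta\partial_j\psi_m\|\le C(I_{jm}+I_{jk}),\qquad\|\partial_i\partial_j\psi_m\|\le\frac{C(I_{im}+I_{ik})}{n_j}.$$

Differentiating $U$,

$$\partial_jU=\frac{\psi_j}{n_k}+\frac1{n_k}\sum_m\omega_{mk}\partial_j\psi_m,\qquad\partial_i\partial_jU=\frac{\partial_i\psi_j+\partial_j\psi_i}{n_k}+\frac1{n_k}\sum_m\omega_{mk}\partial_i\partial_j\psi_m.$$

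By (6) and (7), the first expression and its $\theta$-derivative are $O(I_{jk})$. The average in the second expression is $O(I_{ik}/n_j)$ by (7). Its remaining term is at most $C(I_{ij}+I_{ik}+I_{jk})/n_k$, which is $O(I_{ik}/n_j)$ by (6).

Under an admissible mask, a position $k>t$ gives weight one to at least $\max(n_t,n_k-\ell)\ge n_k/2$ positions. A position $k\le t$ gives weight one to all $n_k$ positions. The normalized denominator is thus at least $e^{-B}/2$, so taking the quotient preserves the bounds. This completes the induction.

Finally, log-softmax has bounded first and second derivatives with respect to the maximum norm of the logits, and $I_{j,u-1}\le2I_{ju}$. □

## C EXACT MEAN

### C.1 The forward form of the sweep

Set $z_0=0$ and define

$$v_u=s_u+\sum_{j<u}\sigma_{ju}z_j,\qquad z_u=\rho_uz_{u-1}+v_u=\sum_{t\le u}\Pi_{tu}v_t.\tag{10}$$

These vectors are adapted. Both $s_u$ and $\sigma_{ju}$ are derivatives of the logarithm of a normalized conditional, so they have mean zero given $\mathcal F_{u-1}$. Hence $\mathbb E[v_u\mid\mathcal F_{u-1}]=0$.

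Let $a',w'$ solve (3) for arbitrary coefficients $r',c',\rho',\sigma'$, and let $\Delta$ denote primed minus unprimed values. Solving (3) for $c'_t$ and reindexing gives

$$\sum_tz_tc'_t=\sum_ta'_t(z_t-\rho'_tz_{t-1})-\sum_uw'_u\sum_{j<u}\sigma'_{ju}z_j.$$

Substituting (10) and $w'=r'+a'$ yields

$$\sum_t(v_tr'_t+z_tc'_t)=\sum_tw'_ts_t-\sum_ta'_t\,\Delta\rho_t\,z_{t-1}-\sum_{j<u}w'_u\,\Delta\sigma_{ju}\,z_j.\tag{11}$$

Apply this with unchanged coefficients, and then with only $r_\iota$ increased by $\Xi_\iota/p_\iota$. We obtain

$$G=\sum_t(v_tr_t+z_tc_t),\qquad\hat g=G+\frac{v_\iota\Xi_\iota}{p_\iota}.\tag{12}$$

### C.2 The law of the cut

Fix $t$ and put $\delta=\nu|\mathcal Y|$. By (2), $\varepsilon\le\delta\le1/2$. Given $\mathcal F_t$, the probability of $(Y_{>t},\tau)$ is

$$\prod_{t<u<\tau}(\pi_u-\nu)\;\cdot\;\nu^{\mathbf 1\{\tau\le T\}}\;\cdot\prod_{u>\tau}\pi_u.\tag{13}$$

Thus $\ell$ is a geometric variable with parameter $\delta$, capped at $T+1-t$, and each fixed moment of $\ell$ is at most $C$. Given also $\tau$, the remaining tokens are generated sequentially. They follow $(\pi_\theta-\nu)/(1-\delta)$ before $\tau$, the uniform law at $\tau$, and $\pi_\theta$ afterwards.

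### C.3 Proof of Theorem 3

We multiply each term of (4) by $v_t$ and take expectations.

**The masked term vanishes.** Condition on $\mathcal F_t$ and $\bar F$, and fix a value of $\tau$. Multiplying (13) by $\Lambda(0)$ replaces each $\pi_u$ by $\pi_u(\omega^0)$. Also,

$$f(0)=\sum_{u<t}r_u+\sum_{u>\tau}r_u(\omega^0)-\bar F.$$

By Lemma 2, neither $f(0)$ nor the factors with $u>\tau$ depend on $y_t,\dots,y_{\tau-1}$. Sum over $y_{\tau-1},\dots,y_{t+1}$ in that order. Each sum contributes $1-\delta$, and what remains does not depend on $y_t$. Hence, for every $k$, the conditional mean of $\mathbf 1\{\tau=k\}\Phi(0)$ is a function of $Y_{<t}$ and $\bar F$. Since $v_t$ is conditionally centered,

$$\mathbb E\big[v_t\mathbf 1\{\ell\le\sqrt{n_t}\}\Phi(0)\big]=0.$$

**The unmasked term.** Since $\bar F$ is independent of $Y$,

$$\mathbb E[v_t\Phi(1)]=\mathbb E[v_tF]-\mathbb E[v_tr_t].$$

**The derivative term.** We have $f'(1)=\sum_{j\ge t}\mathbf 1\{\tau>j\}c_j$ and

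$$\Lambda'(1)=\sum_{t\le j<u}\sigma_{ju}\Big(\frac{\mathbf 1\{\tau>u\}}{\rho_u}+\mathbf 1\{j<\tau<u\}\Big).$$

Given $Y$, the bracket has mean $\Pi_{t,u-1}+(\Pi_{tj}-\Pi_{t,u-1})=\Pi_{tj}$. Therefore

$$\mathbb E[\Phi'(1)\mid Y,\bar F]=\sum_{j\ge t}\Pi_{tj}\Big(c_j+(F-r_t-\bar F)\sum_{u>j}\sigma_{ju}\Big).$$

After multiplication by $v_t$, the terms containing $r_t+\bar F$ have mean zero, because $\sigma_{ju}$ is centered given $\mathcal F_{u-1}$. Summing over $t$ and using (10),

$$\sum_t\mathbb E[v_t\Phi'(1)]=\mathbb E\sum_jz_jc_j+\mathbb E\Big[F\sum_u(v_u-s_u)\Big].$$

Combining the three computations gives

$$\sum_t\mathbb E[v_t\Xi_t]=\mathbb E\Big[F\sum_us_u\Big]-\mathbb E\sum_t(v_tr_t+z_tc_t)=\nabla J-\mathbb EG.$$

The left side is the mean of $v_\iota\Xi_\iota/p_\iota$, so (12) proves the theorem. □

## D VARIANCE BOUND

### D.1 Comparison and concentration

**Lemma 8** (Comparison)**.** *Suppose $x_t\ge0$, $x_{T+1}=0$, and*

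$$x_t\le\beta D_t+(1-\varepsilon)x_{t+1}+\kappa\sum_{u>t}I_{tu}x_u\qquad(1\le t\le T).$$

*Then $x_t\le2\beta D_t/\varepsilon$.*

*Proof.* By backward induction and (8), the right side is at most $\beta D_t+(1-\varepsilon/2)\,2\beta D_t/\varepsilon=2\beta D_t/\varepsilon$. □

**Lemma 9** (Concentration)**.** *Suppose changing token $i$ alone changes a vector statistic $\Psi(y)$ by at most $\beta D_i$, for every $i$ and $y$. Then $\mathrm{Var}(\Psi)\le C\beta^2W$. If $\Psi$ is scalar, then also $\|\Psi-\mathbb E\Psi\|_{L_4}^2\le C\beta^2W$.*

*Proof.* Consider two prefixes that differ only at $i$. Their conditionals at position $i+1$ both give each token probability at least $\nu$, so their total variation distance is at most $1-\varepsilon$.

At a position $t\ge i+2$, move $\omega_i$ from one to zero, change the token, and move $\omega_i$ back. By Lemma 2 the middle step has no effect. Each other step moves the conditional by at most $\kappa I_{it}/2$ in total variation. So the distance $\mathrm{TV}_{it}$ is at most $\kappa I_{it}$.

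Let $x_{it}$ be the largest change in $\mathbb E[\Psi\mid\mathcal F_t]$ caused by changing token $i\le t$. Averaging over token $t$ gives $x_{i,t-1}\le x_{it}+\mathrm{TV}_{it}\,x_{tt}$ for $i<t$. Summing over $t$,

$$x_{ii}\le\beta D_i+(1-\varepsilon)x_{i+1,i+1}+\kappa\sum_{t>i}I_{it}x_{tt}.$$

Lemma 8 gives $x_{ii}\le C\beta D_i$, and $x_{ii}$ bounds the $i$th Doob increment of $\Psi$. Orthogonality of the increments and (9) finish the proof. □

### D.2 The main term

For every token sequence,

$$|a_t|+|w_t|\le CD_t,\qquad\|z_t\|+\|v_t\|\le CZ.\tag{14}$$

For the first bound, $c_t=r_{t+1}+\sum_u\partial_tr_u$ is $O(D_t)$ by Lemma 2 and (8). Since $0\le\rho_t\le1-\varepsilon$ and $|\sigma_{tu}|\le\kappa I_{tu}$, Lemma 8 applies to $|a_t|$.

For the second, put $\gamma=(\lambda-1)_+$ and $Z_u=(n_u/n_0)^\gamma$. Comparison with an integral gives

$$\kappa\sum_jI_{ju}Z_j\le\frac{\kappa Z_u}{\gamma+3/4}\le\frac\varepsilon2Z_u.$$

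If $\|s_u\|\le C_0$ for all $u$, forward induction in (10) now gives $\|z_u\|\le2C_0Z_u/\varepsilon$. The bound on $v_u=z_u-\rho_uz_{u-1}$ follows.

Now compare the coefficients of two token sequences, and set

$$e_u=\|\Delta s_u\|+|\Delta r_u|+|\Delta\rho_u|+\sum_{j<u}\big(|\Delta\sigma_{ju}|+|\Delta\partial_jr_u|\big).$$

Equations (11) and (12) give

$$G'-G=\sum_t\big(w'_t\Delta s_t+v_t\Delta r_t+z_t\Delta c_t+a'_t\,\Delta\rho_t\,z_{t-1}\big)+\sum_{j<u}w'_u\,\Delta\sigma_{ju}\,z_j.$$

Since $\sum_t|\Delta c_t|\le\sum_ue_u$, it follows from (14) that

$$\|G'-G\|\le CZ\sum_uD_ue_u.\tag{15}$$

Suppose the sequences differ only at $i$. Then $e_u=0$ for $u<i$. For $u\in\{i,i+1\}$, Lemma 2 and (7) give $e_u\le C$.

For $u\ge i+2$, pass through $\omega_i=0$ as in Lemma 9. The changes in $s_u$, $r_u$, and $\rho_u$ are $O(I_{iu})$. For either network, the change in $\partial_j\varphi_u$ is bounded as follows:

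- for $j<i$, by $CI_{ju}/n_i=CI_{ji}I_{iu}$, using the mixed second derivative;
- for $j=i$, by $CI_{iu}$, using the first derivative on both sequences;
- for $i<j<u$, by $CI_{iu}/n_j$, using the mixed second derivative.

Summing over $j$ gives $e_u\le CI_{iu}(1+\log(n_u/n_i))$. By (8), $\sum_uD_ue_u\le CD_i$.

Thus changing token $i$ changes $G$ by at most $CZD_i$ and $F$ by at most $CD_i$. Lemma 9 gives

$$\mathrm{Var}(G)\le CZ^2W,\qquad\|f(1)\|_{L_4}^2=\|F-\bar F-r_t\|_{L_4}^2\le CW.\tag{16}$$

### D.3 The correction

**Lemma 10** (Remainder)**.** *For every $t$, $\ \mathbb E\,\Xi_t^2\le C\,(W/n_t^2+D_t^2/n_t)$.*

*Proof.* Write $\Lambda(x)=\prod_{u>t}L_u(x)$, with $L_\tau=1$, and put $\xi_u=L_u(0)-1$ and $\zeta_u=L_u'(1)$. Condition on $\mathcal F_t$ and $\tau$, and let $\|\cdot\|_4$ denote the conditional $L_4$ norm. By Appendix C.2, each $L_u(x)$ has mean one given the preceding tokens. Hence $(\xi_u)$ and $(\zeta_u)$ are martingale differences.

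For every $\ell$, Lemma 2 at $\omega=\mathbf 1$ and (2) give $|\zeta_u|\le C\ell I_{tu}$. Together with (7), (9), and the bound on $c_j$, this yields

$$\|\Lambda'(1)\|_4\le C\ell/\sqrt{n_t},\qquad|f'(1)|\le C\ell D_t.\tag{17}$$

**Short blocks.** Suppose $\ell\le\sqrt{n_t}$, so every $\omega^x$ is admissible. By (2), $\pi_u(\omega^x)/(\pi_u-\nu)\le1/\varepsilon$. Lemma 2, (6), and (8) give, on $[0,1]$,

$$|L_u'|\le C\ell I_{tu},\qquad|L_u''|\le\frac{C\ell^2I_{tu}}{n_t},\qquad|f'|\le C\ell D_t,\qquad|f''|\le\frac{C\ell^2D_t}{n_t}.$$

In particular, $|\xi_u|\le C\ell I_{tu}\le C$ and $|\xi_u+\zeta_u|\le C\ell^2I_{tu}/n_t$.

Let $\Lambda_u=\prod_{t<k\le u}(1+\xi_k)$. Given the preceding tokens, $(1+\xi_u)^4$ has mean at most $1+C\ell^2I_{tu}^2$. Hence $\|\Lambda_u\|_4^4\le e^{C\ell^2/n_t}\le C$. Apply (9) and (7), in turn, to the martingale sums

$$\Lambda_u-1=\sum_{t<k\le u}\Lambda_{k-1}\xi_k,\qquad\Lambda(0)-1+\Lambda'(1)=\sum_{u>t}\big[(\Lambda_{u-1}-1)\xi_u+\xi_u+\zeta_u\big].$$

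The results are

$$\|\Lambda_u-1\|_4\le\frac{C\ell}{\sqrt{n_t}},\qquad\|\Lambda(0)-1+\Lambda'(1)\|_4\le\frac{C\ell^2}{n_t}.$$

On a short block, expanding (4) gives

$$-\Xi_t=f(1)\big[\Lambda(0)-1+\Lambda'(1)\big]+\big[f(0)-f(1)\big]\big[\Lambda(0)-1\big]+\big[f(0)-f(1)+f'(1)\big].$$

Remove the conditioning using the bounded moments of $\ell$. By Cauchy–Schwarz and (16), the first term contributes at most $CW/n_t^2$ to the second moment. The other two contribute at most $CD_t^2/n_t$.

**Long blocks.** If $\ell>\sqrt{n_t}$, then $\Xi_t=f(1)(1-\Lambda'(1))-f'(1)$. The indicator of this event is at most $\ell^8/n_t^4$. By Cauchy–Schwarz, (16), and (17), its contribution is at most

$$CW\Big(\frac{\mathbb E\ell^{12}}{n_t^4}\Big)^{1/2}+CD_t^2\,\frac{\mathbb E\ell^{10}}{n_t^4}\le\frac{CW}{n_t^2}.\qquad\square$$

*Proof of Theorem 4.* By (14) and Lemma 10,

$$\mathbb E\Big\|\frac{v_\iota\Xi_\iota}{p_\iota}\Big\|^2\le CZ^2\sum_tHn_t\Big(\frac W{n_t^2}+\frac{D_t^2}{n_t}\Big)=CZ^2(H^2+H)W.\tag{18}$$

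Together with (12) and (16), this proves (5).

In case (a), $H$, $Z$, and all $D_t$ are bounded in terms of $\chi$ and $\lambda$. In case (b), $\lambda<1/2$. Then $Z=1$ and $D_t\le(T/t)^\lambda$, so $W\le T/(1-2\lambda)$. □

## E OPTIMIZATION

*Proof of Theorem 5.* In both cases $Z\le C$ and $\sum_tD_t\le W\le CT$, where constants may depend on $\chi$ in case (a). Put $\bar J=J/T\in[0,4B]$ and $m(\theta)=\mathbb E_\theta G_\theta/T$. We first show that $m$ is $L$-Lipschitz for a constant $L$.

The derivation of (15) also applies to one token sequence at two parameter values. In that case Lemma 2 and (7) give $e_u\le C\|\theta'-\theta\|$. So $G_\theta(y)$ is $CT$-Lipschitz in $\theta$.

For fixed $\theta'$, the derivative of $\theta\mapsto\mathbb E_\theta G_{\theta'}$ is the covariance of $G_{\theta'}$ with $\sum_ts_t$. The first vector has variance at most $CT$ by Lemma 9, since its bounded differences hold on every sequence. The second has variance at most $CT$ by orthogonality. The covariance therefore has norm at most $CT$, which proves the Lipschitz claim.

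By Theorem 3, (5), and (18), there is $\varrho$ with $\varrho^2\le C(1+H)^2/T$ such that

$$\|\nabla\bar J-m\|\le\varrho,\qquad\mathrm{Var}(\hat g/T)\le\varrho^2.$$

Hence $\|\nabla\bar J(\theta+x)-\nabla\bar J(\theta)\|\le L\|x\|+2\varrho$. Integrate along the segment and use $2\varrho\|x\|\le L\|x\|^2/2+2\varrho^2/L$ to get

$$\bar J(\theta+x)\le\bar J(\theta)+\langle\nabla\bar J(\theta),x\rangle+L\|x\|^2+2\varrho^2/L.$$

With $\eta=1/(2L)$, unbiasedness gives

$$\mathbb E\bar J(\theta_{k+1})\le\mathbb E\bar J(\theta_k)-\frac{\mathbb E\|\nabla\bar J(\theta_k)\|^2}{4L}+\frac{9\varrho^2}{4L}.$$

Summing over $k$ bounds the stated average by $16BL/K+9\varrho^2$. □

## F LOWER-BOUND CONSTRUCTIONS

### F.1 Proof of Theorem 6

Tokens are pairs $(x,x')\in\{\pm1\}^2$. The student is $\pi_\theta\propto e^{\theta_1x+\theta_2x'}$, evaluated at $\theta=0$. Thus $\kappa=0$, all the signs $X_t,X'_t$ are independent and uniform, and $s_t=(X_t,X'_t)$. The teacher is

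$$q(x,x'\mid Y_{<u})\propto e^{\beta_uxx'},\qquad\beta_u=1+\frac1{2n_{u-1}}\sum_{1\le j<u}X_j\in\Big[\frac12,\frac32\Big].$$

One uniform attention head computes $\beta_u$, with value zero at prompt positions. The feedback is $r_u=\log\cosh\beta_u-\beta_uX_uX'_u$. Let $a^2=\sum_{t<u}A_{tu}^2$.

**The second coordinate has variance at least $a^2$.** That coordinate is

$$\sum_{i,j}A_{ij}\big(\log\cosh\beta_j-\beta_jX_jX'_j\big)X'_i-\sum_ib_iX'_i.$$

We compute its inner product with each of the orthonormal monomials $X'_tX_uX'_u$, $t<u$.

- A control term contributes zero. Average over $X'_i$ if $i>u$, and over $X_u$ if $i\le u$.
- A $\log\cosh$ term contributes zero, because the product has an odd number of primed signs.
- A remaining term can contribute only if $\{i,j\}=\{t,u\}$. The choice $(i,j)=(u,t)$ gives $-A_{ut}\mathbb E[\beta_tX_tX_u]=0$. The choice $(i,j)=(t,u)$ gives $-A_{tu}\mathbb E\beta_u=-A_{tu}$.

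Bessel's inequality proves the claim.

**Small $a$ forces bias in the first coordinate.** For $t\ge u$, $\mathbb E[r_uX_t]=0$. For $t<u$, flipping $X_t$ changes $\beta_u$ by $1/n_{u-1}$. Since $\tanh(1/2)>2/5$,

$$\frac1{5n_{u-1}}\le\gamma_u:=\mathbb E[r_uX_t]\le\frac1{2n_{u-1}}.$$

As $n_{u-1}\le2T$, the first coordinate of $\nabla J$ is $\mu=\sum_{t<u}\gamma_u\ge(T-1)/20$. Also $\sum_{t<u}\gamma_u^2\le H/4$. The first coordinate of $\mathbb EG_{A,b}$ is therefore $\sum_{t<u}A_{tu}\gamma_u\le a\sqrt H/2$.

If $e$ is the absolute bias in that coordinate, then $\mu\le e+a\sqrt H/2$. Cauchy–Schwarz gives $e^2+a^2\ge\mu^2/(1+H/4)$, which implies the stated bound.

Finally, for uncontrolled full-return and RTG, the inner product of the second coordinate with $X'_t$ is at least $(T-t+1)\log\cosh(1/2)$. Bessel's inequality gives variance $\Omega(T^3)$. □

### F.2 Proof of Theorem 7

Use tokens $x\in\{\pm1\}$. Divide the first $T/2$ positions into $d=2n$ blocks of length $k=T/(4n)$, and let $S\in\mathbb Z^d$ be the vector of block sums. In block $i$ the student is proportional to $e^{\theta_ix}$, and after position $T/2$ it is uniform. We evaluate at $\theta=0$.

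For $c\in[-1,1]^d$, the teacher is uniform through position $T/2$. At each later position $u$ it is proportional to $e^{\beta_ux}$, where

$$\beta_u=1+\frac{\langle c,S\rangle}{n_{u-1}}\in\Big[\frac23,\frac43\Big].$$

One uniform head computes this, with value $c_ix$ in block $i$ and zero elsewhere, followed by a positional gate. The student uses $\theta_i$ as a position embedding. All regularity constants are absolute, so Theorems 3 and 4(a) give the upper bound.

The gradient and its Jacobian in $c$ are

$$g(c)=\sum_{u>T/2}\mathbb E[S\log\cosh\beta_u],\qquad Dg(c)=\sum_{u>T/2}\frac{\mathbb E[SS^\top\tanh\beta_u]}{n_{u-1}}\succeq\frac k8\,\mathrm{Id}.$$

Here we used $\mathbb ESS^\top=k\,\mathrm{Id}$, $\tanh(2/3)>1/2$, and $n_{u-1}\le2T$.

We adapt the van Trees argument (Gill & Levit, 1995). Draw $c$ from the density $p(c)=\prod_i\cos^2(\pi c_i/2)$. It vanishes on the boundary of the cube and satisfies $\mathbb E\|\nabla\log p\|^2=\pi^2d$. Fix the algorithm's internal randomness. We may assume that it makes exactly $n$ queries. We may also assume that $\tilde g$ is bounded, by projecting it onto a ball containing every $g(c)$.

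The answer to a query with block sums $S$ depends on $c$ only through $\langle c,S\rangle$. For each of the finitely many query lists $Q$, let $E_Q$ be the set of $c$ on which the algorithm asks $Q$. Let $P_Q$ be the projection onto the orthogonal complement of the $n$ block-sum vectors in $Q$. Its rank is at least $n$.

Along any line in the cube with direction in the range of $P_Q$, membership in $E_Q$ is constant, and on $E_Q$ so is $\tilde g$. Integrate by parts along an orthonormal basis of that range and sum over $Q$. With $Q$ now denoting the realized list,

$$\mathbb E\big\langle\tilde g-g(c),\,P_Q\nabla\log p(c)\big\rangle=\mathbb E\,\mathrm{tr}\big(P_Q\,Dg(c)\big)\ge\frac{kn}8.$$

Cauchy–Schwarz gives

$$\mathbb E\|\tilde g-g(c)\|^2\ge\frac{(kn/8)^2}{2\pi^2n}=\frac{T^2}{2048\,\pi^2\,n}.$$

Averaging over the internal randomness shows that some $c$ has at least this risk. □
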